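# The Minimax Optimality Gap of Vertical Federated Learning over Cloud-RAN: Convergence Analysis and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (FL) over a cloud radio access network (Cloud-RAN), devices aggregate local predictions by over-the-air computation (AirComp) and receive loss derivatives through a noisy downlink. With $L$ training samples, the known guarantee contracts at the rate of gradient descent and stalls at a floor of order $1/L$. It also neglects the bias created when uplink noise passes through the loss. We propose a protocol with the same power and, up to a vanishing fraction of one round, the same number of channel uses. For large $L$, its gap decays geometrically at a rate set only by the two links, with no small-noise approximation. We also prove a lower bound for all interactive protocols. When the downlink is the bottleneck, the bounds agree in the leading constant, and the minimax gap after $T$ rounds is
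$$(1+o(1))\frac{\chi}{2\alpha L}(1+\mathrm{SNR}_{\rm DL})^{-T}.$$
Here $\alpha$ is the strong convexity constant, $\chi$ bounds the squared feature norm, and $T$ ranges from order $\ln\ln L$ to $L^{1/20}$. When the uplink is the bottleneck and its SNR is at least one, the exponents of the bounds differ by at most $1/\mathrm{SNR}_{\rm UL}$.

**Index Terms.** Vertical federated learning, cloud radio access network, over-the-air computation, lattice coding, minimax optimality.

## I. Introduction

Vertical FL trains a model on data whose features are divided among devices. Every gradient evaluation requires one aggregated prediction and one loss derivative per sample, so the communication load grows with the dataset. AirComp reduces this load by letting the channel add the predictions. Cloud-RAN protects weak devices by distributing the antennas, at the price of fronthaul quantization noise.

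Shi *et al.* [1] analyzed this system for an $\alpha$-strongly convex and $\beta$-smooth objective. Their main theorem bounds the optimality gap by a term of order $(1-\alpha/\beta)^T$ plus a floor proportional to the noise variances. The theorem assumes that the noisy loss derivative is unbiased, on the basis of a first-order Taylor approximation. A multi-cell version appears in [2], and a first-order approximation also underlies the analysis with sensing noise in [3]. For convex vertical FL with noisy messages, [4] obtains a gap of order $T^{-1/2}$.

Over noiseless links, error feedback [5] and accelerated compression [6] reduce the cost of vertical FL. Differential quantization [7] attains, in high dimension, the slower of the unquantized rate and the rate allowed by the link. These guarantees remain limited by the conditioning of the objective. Lower bounds are known for over-the-air stochastic optimization [8], correlation estimation [9], quantized inner products [10], and feature-partitioned regression under privacy or communication constraints [11], [12]. They do not determine how accurately the system of [1] can be trained.

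We address that question for large datasets. Our contributions are as follows.

- We construct a protocol whose gap shrinks per round by the factor $\min\{1/K+\mathrm{SNR}_{\rm UL},\,1+\mathrm{SNR}_{\rm DL}\}$, where $K$ is the number of devices. The bound contains neither the floor nor the transient of [1], and it needs no unbiasedness assumption.
- We prove a converse for arbitrary interactive protocols. It matches the upper bound, including its constant, in the downlink-limited regime.
- We derive the resulting transceiver design criterion and the limit imposed by the fronthaul.

Several ingredients are borrowed. Modulo-lattice modulation with receiver side information is due to Kochman and Zamir [13], and lattice refinement of a sum to Nazer and Gastpar [14]. Dithered Gaussian shaping follows [15]. Our gradient estimator adapts the anchor technique of [16], and our drift correction resembles that of [17]. The converse follows [9] in reducing to weakly correlated data and using the product structure of interactive transcripts.

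Section II describes the system. Section III presents the protocol and both bounds. Section IV treats system optimization, and Section V concludes. The longer proofs are in the appendices.

Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and information is measured in nats. Asymptotic notation refers to $L\to\infty$ with $K$, the noise law, and the constants in Assumptions 1–3 fixed. It is uniform over the model dimension, the data, and integers $1\le T\le L^{1/20}$. The letter $c$ denotes a positive constant that may change between occurrences.

## II. System Model

### A. Vertical Federated Learning

There are $K\ge2$ devices and a central server. Device $k$ holds features $\boldsymbol x_{i,k}$ for $i=1,\dots,L$, a sub-model $\boldsymbol w_k$, and a regularizer $r_k$. Its scalar prediction for sample $i$ is $s_{k,i}(\boldsymbol w)=g_k(\boldsymbol w_k,\boldsymbol x_{i,k})$. The server holds the labels, and hence the sample losses $\ell_i$. With $s_i=\sum_k s_{k,i}$ and $G_i=\ell_i'$, the objective and its partial gradients are
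$$F(\boldsymbol w)=\frac1L\sum_{i=1}^L\ell_i(s_i(\boldsymbol w))+\lambda\sum_{k=1}^K r_k(\boldsymbol w_k),$$
$$\nabla_kF(\boldsymbol w)=\frac1L\sum_{i=1}^L G_i(s_i(\boldsymbol w))\nabla_ks_i(\boldsymbol w)+\lambda\nabla r_k(\boldsymbol w_k).$$
We write $\boldsymbol s_k$, $\boldsymbol s$ and $\boldsymbol G(\boldsymbol s)$ for the corresponding vectors in $\mathbb R^L$. The optimality gap is $\Delta(\boldsymbol w)=F(\boldsymbol w)-F(\boldsymbol w^*)$, where $\boldsymbol w^*$ minimizes $F$.

### B. AirComp-Based Cloud-RAN

We use the effective real channels that [1] derives from zero-forcing and Gaussian fronthaul test channels. In an uplink slot, the devices send $U_1,\dots,U_K$ and the server observes $\sum_kU_k+n_{\rm UL}$. In a downlink slot, the server sends $U$ and device $k$ observes $U+n_{{\rm DL},k}$. Symbols have unit power.

The noises are centered, jointly Gaussian, and independent across slots. Their variances are
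$$\sigma_{\rm UL}^2=\frac{\boldsymbol m^{\mathsf H}(\sigma_z^2\boldsymbol I+\boldsymbol Q_{\rm UL})\boldsymbol m}{2P_{\rm UL}\min_k|\boldsymbol m^{\mathsf H}\boldsymbol h_{{\rm UL},k}|^2},\qquad
\sigma_{{\rm DL},k}^2=\frac{\sigma_z^2+\boldsymbol h_{{\rm DL},k}^{\mathsf H}\boldsymbol Q_{\rm DL}\boldsymbol h_{{\rm DL},k}}{2|\boldsymbol h_{{\rm DL},k}^{\mathsf H}\boldsymbol u|^2}.\tag{1}$$
Here $\boldsymbol m,\boldsymbol u$ are the beamformers, $\boldsymbol Q_{\rm UL},\boldsymbol Q_{\rm DL}$ the quantization covariances, and $\boldsymbol h_{{\rm UL},k},\boldsymbol h_{{\rm DL},k}$ the channel vectors. The thermal noise power is $\sigma_z^2$, and the device power is $P_{\rm UL}$. We take these quantities to be constant in time and define
$$\sigma_{\rm DL}=\max_k\sigma_{{\rm DL},k},\qquad D_{\rm UL}=\frac1{1/K+\sigma_{\rm UL}^{-2}},\qquad D_{\rm DL}=\frac1{1+\sigma_{\rm DL}^{-2}}.$$
The signal-to-noise ratio (SNR) of a link is $\sigma^{-2}$.

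A round in [1] occupies $L$ slots in each direction. Accordingly, a *$T$-round protocol* uses at most
$$L_T=(T+1/\ln L)L$$
slots in each direction, in any order fixed in advance. Each transmitter has expected energy at most $L_T$ for every input. A symbol may depend on its sender's data, the sender's past observations, and common randomness. At the end, device $k$ outputs $\hat{\boldsymbol w}_k$.

## III. Convergence Analysis

We first turn each link into a Gaussian channel whose noise decreases geometrically. We then build the training algorithm on these channels. Put $\epsilon=L^{-1/16}$, and call a quantity *negligible* if it is $O(e^{-c/\epsilon})$.

### A. Lattice Precoding and Successive Refinement

Consider a link with $K_0$ transmitters, noise variance $\sigma^2$, and $D=(1/K_0+\sigma^{-2})^{-1}<1$. The uplink has $K_0=K$. The downlink has $K_0=1$, and each device adds noise so that its variance equals $\sigma_{\rm DL}^2$. A *block* consists of $L$ slots.

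**Lemma 1.** *For each $\nu>0$, there is a one-block scheme, using energy at most $L$ per transmitter, with the following property. Let transmitter $k$ hold $\boldsymbol v_k\in\mathbb R^L$, and put $\boldsymbol v=\sum_k\boldsymbol v_k$. Suppose that each receiver holds its own vector $\boldsymbol v^{\circ}$ satisfying*
$$\|\boldsymbol v-\boldsymbol v^{\circ}\|^2/L+\nu\le(1-5\epsilon^2)\,\nu/D.\tag{2}$$
*Then the outputs are jointly within negligible total variation distance of $\boldsymbol v+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(\boldsymbol 0,\nu\boldsymbol I)$ at each receiver. The joint law of these noises does not depend on the vectors held.*

*Proof.* See Appendix A. ∎

We use this scheme to follow a changing sum $\boldsymbol v^{(t)}=\sum_k\boldsymbol v_k^{(t)}$. Fix $1\le\Gamma_0=O(1)$, and put $\Gamma=K_0^2\Gamma_0$ and $\bar D=(1+\epsilon)D$. Define
$$p_1=\Gamma_0\sigma^2,\qquad \frac1{\bar p_t}=\frac1{p_t}+\frac1\Gamma,\qquad \bar p_t=\bar D\bar p_{t-1},\qquad \frac1{\nu_t}=\frac1{p_t}-\frac1{p_{t-1}}.\tag{3}$$
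These definitions give $\bar p_t\le p_t\le(1+\sigma^2)\bar p_t$ and $\nu_t=\bar D\bar p_{t-1}/(1-\bar D)$.

Block 1 is uncoded. Transmitter $k$ sends $\boldsymbol v_k^{(1)}/\sqrt{\Gamma_0}$, or stays silent if this vector has energy above $L$. The receiver multiplies by $\sqrt{\Gamma_0}$ to obtain $\hat{\boldsymbol v}^{(1)}$.

Block $t\ge2$ applies Lemma 1 with variance $\nu_t$ and with inputs and side information
$$\tilde{\boldsymbol v}_k^{(t)}=\boldsymbol v_k^{(t)}+\frac{\nu_t}{p_{t-1}}\big(\boldsymbol v_k^{(t)}-\boldsymbol v_k^{(t-1)}\big),\qquad \boldsymbol v^{\circ}=\frac{\bar p_{t-1}}{p_{t-1}}\hat{\boldsymbol v}^{(t-1)}.$$
From the output $\tilde{\boldsymbol v}^{(t)}+\boldsymbol\xi^{(t)}$, the receiver forms
$$\hat{\boldsymbol v}^{(t)}=\frac{p_t}{p_{t-1}}\hat{\boldsymbol v}^{(t-1)}+\frac{p_t}{\nu_t}\big(\tilde{\boldsymbol v}^{(t)}+\boldsymbol\xi^{(t)}\big).$$
The drift cancels, so the error $\boldsymbol e^{(t)}=\hat{\boldsymbol v}^{(t)}-\boldsymbol v^{(t)}$ satisfies
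$$\boldsymbol e^{(t)}=\frac{p_t}{p_{t-1}}\boldsymbol e^{(t-1)}+\frac{p_t}{\nu_t}\boldsymbol\xi^{(t)}\sim\mathcal N(\boldsymbol 0,p_t\boldsymbol I).\tag{4}$$
It is a fixed linear combination of the noises, even when the targets are chosen adaptively.

**Lemma 2.** *Let $t\ge2$ and let $L$ be large. Condition (2) holds in block $t$ if*
$$\|\boldsymbol v^{(\tau)}-\boldsymbol v^{(\tau-1)}\|=O\big(\epsilon^{3/2}\sqrt{L\bar p_{\tau-1}}\big),\qquad 2\le\tau\le t,\tag{5}$$
$$\Big\|\frac{\bar p_{t-1}}{\Gamma}\boldsymbol v^{(1)}-\frac{\bar p_{t-1}}{p_{t-1}}\boldsymbol e^{(t-1)}\Big\|\le(1+\epsilon^2)\sqrt{L\bar p_{t-1}}.\tag{6}$$

*Proof.* The difference $\tilde{\boldsymbol v}^{(t)}-\boldsymbol v^{\circ}$ equals the vector in (6) plus
$$\frac{\bar p_{t-1}}\Gamma\big(\boldsymbol v^{(t-1)}-\boldsymbol v^{(1)}\big)+\Big(1+\frac{\nu_t}{p_{t-1}}\Big)\big(\boldsymbol v^{(t)}-\boldsymbol v^{(t-1)}\big).$$
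Since $\sum_\tau\sqrt{\bar p_\tau}=O(1)$, both terms have norm $O(\epsilon^{3/2}\sqrt{L\bar p_{t-1}})$. Also $\bar p_{t-1}+\nu_t=\nu_t/\bar D$. The left side of (2) is therefore at most $(1+O(\epsilon^{3/2}))\nu_t/((1+\epsilon)D)$, which suffices. ∎

### B. Training Algorithm

**Assumption 1** (Strong convexity and smoothness). $F$ is $\alpha$-strongly convex and $\beta$-smooth, with $0<\alpha<\beta$. The initial model satisfies $\|\boldsymbol w^{\rm init}-\boldsymbol w^*\|\le W$, where $W>0$.

**Assumption 2** (Bounded derivatives). For all $i$, we have $|G_i'|\le\gamma$ and $\|\nabla s_i\|^2\le\chi$. Moreover, $G_i'$ is $\gamma'$-Lipschitz and $\nabla s_i$ is $\chi'$-Lipschitz. Here $\gamma,\chi>0$ and $\gamma',\chi'\ge0$.

**Assumption 3** (Signal normalization). $\|\boldsymbol s_k(\boldsymbol w^*)\|^2\le L$ for all $k$, and $\|\boldsymbol G(\boldsymbol s(\boldsymbol w^*))\|^2\le L$.

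Assumption 1 is the setting of [1], with a known bound on the initial distance. Assumption 2 bounds the coefficients and the Taylor remainder that occur there. It covers ridge and logistic regression with bounded features. Assumption 3 is the unit-power normalization of [1], imposed only at the optimum.

The uplink uses the refinement scheme with $\Gamma_0=1+\epsilon$, and we denote its variances $p_t$ by $A_t$. The downlink uses $\Gamma_0=(1+\epsilon)(1+\gamma\sqrt{A_T})^2$, and we denote its variances by $B_t$. Set
$$\omega=\max\{A_T,B_T\},\quad \theta=\epsilon^3,\quad H=T+\ln L,\quad S=\Big\lceil\frac{L}{(H\ln L)^2}\Big\rceil,\quad N_0=\Big\lceil\frac{2\beta}{\alpha}\ln L\Big\rceil.$$
Let $J$ be the least positive integer with $\epsilon\theta^{J+1}<\omega$.

Training proceeds in stages, and $\boldsymbol w^{[j]}$ denotes the model after stage $j$. In stage $j\ge1$, the server obtains an estimate $\hat{\boldsymbol s}$ of $\boldsymbol s(\boldsymbol w^{[j-1]})$. Device $k$ then obtains an estimate $\hat{\boldsymbol G}_k$ of $\boldsymbol G(\hat{\boldsymbol s})$. Define
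$$\kappa_i=G_i'(s_i(\boldsymbol w^{[0]})),\qquad q_i=G_i(\hat s_i)-\kappa_i\big(\hat s_i-s_i(\boldsymbol w^{[j-1]})\big).$$
A *gradient step* at $\boldsymbol w$ draws a fresh common list $\mathcal S$ of $S$ independent uniform indices. Device $k$ then subtracts $\hat\nabla_k/\beta$ from $\boldsymbol w_k$, where
$$\hat\nabla_k=\lambda\nabla r_k(\boldsymbol w_k)+\frac1L\sum_{i=1}^L\hat G_{k,i}\nabla_ks_i(\boldsymbol w)+\frac1S\sum_{i\in\mathcal S}\boldsymbol\psi_{k,i},\tag{7}$$
$$\boldsymbol\psi_{k,i}=\big(G_i(s_i(\boldsymbol w))-\hat G_{k,i}\big)\nabla_ks_i(\boldsymbol w)+\big(\hat G_{k,i}-q_i\big)\nabla_ks_i(\boldsymbol w^{[0]}).$$
In stage 0 we set $\hat G_{k,i}=q_i=0$. In later stages, the sampled term corrects both the movement of the model and the nonlinear effect of the uplink noise.

The sampled term requires a short digital exchange. For $i\in\mathcal S$, the devices take turns sending $s_{k,i}(\boldsymbol w)$ and, if $j\ge1$, also $s_{k,i}(\boldsymbol w^{[j-1]})$ and $s_{k,i}(\boldsymbol w^{[0]})$. The server computes and broadcasts $G_i(s_i(\boldsymbol w))$ and $q_i$. All numbers are clipped to $[-L,L]$ and rounded to multiples of $\sqrt\omega/L$. They are sent with antipodal symbols, using codes of a fixed positive rate below capacity.

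**Algorithm 1: Vertical FL with successive refinement**

1. Take $N_0$ gradient steps from $\boldsymbol w^{\rm init}$ to obtain $\boldsymbol w^{[0]}$.
2. For $j=1,\dots,J$:
   - Continue the uplink refinement with targets $\boldsymbol s_k(\boldsymbol w^{[j-1]})$. Stop when $A_t\le\theta^{j+1}$ if $j<J$, and after block $T$ if $j=J$.
   - Continue the downlink refinement with target $\boldsymbol G(\hat{\boldsymbol s})$. Stop when $B_t\le\theta^{j}$ if $j<J$, and after block $T$ if $j=J$.
   - Take $N_0$ gradient steps from $\boldsymbol w^{[j-1]}$ to obtain $\boldsymbol w^{[j]}$.
3. Device $k$ outputs $\boldsymbol w_k^{[J]}$ if it lies within $W+1$ of $\boldsymbol w_k^{\rm init}$, and outputs $\boldsymbol w_k^{\rm init}$ otherwise.

### C. Convergence Results

Define
$$a_T=\frac{\sigma_{\rm UL}^2}{(1/K+\sigma_{\rm UL}^{-2})^{T-1}},\qquad \underline a_T=\frac1{(1+\sigma_{\rm UL}^{-2})^T-1},\qquad b_T=\frac1{(1+\sigma_{\rm DL}^{-2})^T-1}.$$

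**Theorem 1** (Convergence of Algorithm 1). *Let Assumptions 1–3 hold, let $D_{\rm UL}<1$, and let $1\le T\le L^{1/20}$. For large $L$, Algorithm 1 is a $T$-round protocol, and*
$$\mathbb E\,\Delta(\hat{\boldsymbol w})\le(1+o(1))\frac{\chi}{2\alpha L}\Big[\gamma^2a_T+(1+\gamma\sqrt{a_T})^2b_T+(\gamma'a_TH\ln L)^2\Big].\tag{8}$$

*Proof.* See Appendix B. ∎

Let $\mathcal E^*(L,T)$ be the infimum, over $T$-round protocols, of the worst expected gap over all problems satisfying Assumptions 1–3, in any dimension.

**Theorem 2** (Converse). *For all positive noise variances and $1\le T\le L^{1/20}$,*
$$\mathcal E^*(L,T)\ge(1-o(1))\frac{\chi}{2\alpha L}\max\big\{b_T,\ \min\{\gamma^2,1\}\,\underline a_T\big\}.\tag{9}$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let $D_{\rm UL}<1$ and $5\ln\ln L/\ln(1/D_{\rm UL})\le T\le L^{1/20}$.*

*(a) If $D_{\rm UL}<D_{\rm DL}$, then*
$$\mathcal E^*(L,T)=(1+o(1))\frac{\chi}{2\alpha L}\,(1+\sigma_{\rm DL}^{-2})^{-T}.$$

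*(b) In all cases, the ratio of the bounds (8) and (9) is at most*
$$(1+o(1))\big[1+\max\{\gamma^2,1\}(1+\sigma_{\rm UL}^2)^T\big].$$
*Their exponents per round thus differ by at most $\sigma_{\rm UL}^2$.*

*Proof.* In this range $T\to\infty$, and $a_T(H\ln L)^2=O(D_{\rm UL}^{0.9T}\ln^4L)=o(1)$. The bracket in (8) is therefore $(1+o(1))(\gamma^2a_T+b_T)$. In case (a), $a_T=o(b_T)$ and $b_T=(1+o(1))D_{\rm DL}^T$. For (b), use $a_T\le\sigma_{\rm UL}^{2T}\le(1+\sigma_{\rm UL}^2)^T\underline a_T$. ∎

**Remark 1** (Comparison). Let $\rho=1-\alpha/\beta$. Under Assumption 2, Theorem 1 of [1] yields the bound
$$\rho^T\Delta(\boldsymbol w^{\rm init})+3\cdot\frac{\chi}{2\alpha L}\big[\gamma^2\sigma_{\rm UL}^2+\sigma_{\rm DL}^2\big],\tag{10}$$
and its proof allows 1 in place of 3. In (8), the transient is absent. The two variances are replaced by $a_T$ and $b_T$, which equal them at $T=1$ and then decay geometrically. Reaching a gap of order $1/L$ takes order $\ln L$ rounds according to (10). According to (8), it takes one round for quadratic losses and $O(\ln\ln L)$ rounds in general.

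**Remark 2** (Bias). The unbiasedness assumption behind (10) cannot be dropped for the uncoded algorithm. Take $s_i=w_1$, the logistic derivative $G_i(s)=-1/(1+e^s)$, and the regularizer $\|\boldsymbol w\|^2/2$. Then $w_1^*>0$. For $w>0$ and $n\ne0$,
$$\frac{G_i(w+n)+G_i(w-n)}2=-\frac12+\frac{\sinh w}{2(\cosh w+\cosh n)}<G_i(w).$$
One uncoded round started at $\boldsymbol w^*$ thus shifts the mean iterate by a nonzero amount independent of $L$. By strong convexity, the expected gap is bounded away from zero, whereas (10) is $O(1/L)$.

**Remark 3** (Other ranges). The condition $D_{\rm UL}<1$ holds whenever $\sigma_{\rm UL}\le1$. Otherwise, repeat each uplink block $r\ge\sigma_{\rm UL}^2$ times and average. The proof does not require equal block counts on the two links. Hence (8) holds for $T\ge r$, with $a_T$ evaluated at variance $\sigma_{\rm UL}^2/r$ and $\lfloor T/r\rfloor$ blocks. For $T>L^{1/20}$, stopping early gives a gap $O(e^{-cL^{1/20}})$, but we do not claim optimality there.

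**Remark 4** (Costs). Our results are asymptotic in $L$ and count channel uses. Algorithm 1 reverses the link direction $O(T+\ln L)$ times. This is the order that the guarantee $\rho^t$ for error-free gradient descent requires at the same accuracy. The algorithm reveals individual local predictions on the sampled indices. We make no claim about the computational cost of its lattice operations.

## IV. System Optimization

Theorem 1 suggests choosing the beamformers and quantizers to minimize $\max\{D_{\rm UL},D_{\rm DL}\}$. Under the power and fronthaul constraints of [1], it suffices to solve two separate problems:
$$\min_{\boldsymbol m,\boldsymbol Q_{\rm UL}}\sigma_{\rm UL}^2\qquad\text{and}\qquad\min_{\boldsymbol u,\boldsymbol Q_{\rm DL}}\max_k\sigma_{{\rm DL},k}^2.$$
The first is the uplink problem of [1]. The second replaces the weighted sum of variances used there by their maximum. In the regime of Corollary 1(a), this maximum determines the minimax gap, and further uplink resources do not change even its leading constant.

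The converse also quantifies the effect of the fronthaul. With capacity $C$, the downlink constraint of [1] reads
$$\ln\big(1+\boldsymbol u^{\mathsf H}\boldsymbol Q_{\rm DL}^{-1}\boldsymbol u\big)\le C.$$
The Cauchy–Schwarz inequality gives $|\boldsymbol h^{\mathsf H}\boldsymbol u|^2\le(e^C-1)\,\boldsymbol h^{\mathsf H}\boldsymbol Q_{\rm DL}\boldsymbol h$ for every $\boldsymbol h$. Thus (1) implies $\sigma_{\rm DL}^{-2}\le2(e^C-1)$. For every fixed feasible design, whatever its power and number of antennas, Theorem 2 gives
$$\mathcal E^*(L,T)\ge(1-o(1))\frac{\chi}{2\alpha L}\cdot\frac1{(2e^C-1)^T-1}.$$

## V. Conclusion

For large datasets, vertical FL over an AirComp-based Cloud-RAN can converge at a rate governed by its links rather than by the condition number. We determined the minimax gap, including its constant, when the downlink is the bottleneck. When the uplink is the bottleneck, a difference remains between $1/K+\mathrm{SNR}$ and $1+\mathrm{SNR}$. We have not resolved this difference, treated unbounded horizons at fixed $L$, or constructed practical codes.

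## Appendix A: Proof of Lemma 1

We use standard chi-square tail bounds and Gaussian concentration [18]. The latter states that a Gaussian vector $\boldsymbol g$ with covariance at most $\tau^2\boldsymbol I$ satisfies
$$\mathbb P\big(\|\boldsymbol g\|>(\mathbb E\|\boldsymbol g\|^2)^{1/2}+\tau x\big)\le e^{-x^2/2}.\tag{11}$$
We also use Siegel's mean value theorem [19]. For $L\ge2$ and $V>0$, there is a random lattice $\Lambda\subset\mathbb R^L$ of covolume $V$ such that
$$\mathbb E\sum_{\boldsymbol x\in\Lambda\setminus\{\boldsymbol 0\}}f(\boldsymbol x)=\frac1V\int f\tag{12}$$
for every nonnegative integrable $f$.

*The scheme.* Put $\eta=\epsilon^2$, $V=(2\pi e)^{L/2}e^{-\eta L}$ and $\tilde\sigma^2=(1+\eta)\sigma^2$. Define
$$\mu=\frac{K_0}{K_0+\tilde\sigma^2},\qquad \tilde D=\mu\tilde\sigma^2\le(1+\eta)D,\qquad \varsigma=\sqrt{\tilde D/\nu}.$$
The parties share a fresh lattice $\Lambda$ and independent uniform dithers $\boldsymbol d_k\in\mathbb R^L/\Lambda$. Let $\varphi$ be the standard Gaussian density.

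Transmitter $k$ draws $\boldsymbol U_k$ from the coset $\mathcal C_k=\varsigma\boldsymbol v_k+\boldsymbol d_k$, with probabilities proportional to $\varphi$. It sends $\boldsymbol U_k/\sqrt{1+\eta}$, or stays silent if this vector has energy above $L$.

A receiver multiplies its observation by $\sqrt{1+\eta}$ to obtain $\boldsymbol Y$. It finds a shortest vector $\boldsymbol z$ in the coset $\mu\boldsymbol Y-\sum_k\boldsymbol d_k-\varsigma\boldsymbol v^{\circ}$ and outputs $\boldsymbol v^{\circ}+\boldsymbol z/\varsigma$.

*A reference experiment.* Instead draw the $\boldsymbol U_k$ as independent standard Gaussian vectors, independent of $\Lambda$. Set $\mathcal C_k=\boldsymbol U_k+\Lambda$ and $\boldsymbol d_k=\mathcal C_k-\varsigma\boldsymbol v_k$.

Write $\bar f(\mathcal C)=V\sum_{\boldsymbol x\in\mathcal C}f(\boldsymbol x)$. The law of $\boldsymbol U_k$ given $(\Lambda,\mathcal C_k)$ is the same in both experiments. Relative to the uniform law, $\mathcal C_k$ has density 1 in the scheme and $\bar\varphi$ in the reference experiment. The total variation distance between the experiments is therefore at most $\frac{K_0}2\mathbb E|\bar\varphi(\mathcal C)-1|$, with $\mathcal C$ uniform.

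Let $\varphi_1$ be the restriction of $\varphi$ to $\|\boldsymbol x\|^2\ge(1-\eta)L$. By (12),
$$\mathbb E\,\bar\varphi_1(\mathcal C)^2=V\,\mathbb E\sum_{\boldsymbol x\in\Lambda}\int\varphi_1(\boldsymbol y)\varphi_1(\boldsymbol y+\boldsymbol x)\,d\boldsymbol y=V\!\int\varphi_1^2+\Big(\int\varphi_1\Big)^2.$$
Hence $\bar\varphi_1(\mathcal C)$ has variance at most $V\sup\varphi_1=e^{-\eta L/2}$. It follows that
$$\mathbb E|\bar\varphi(\mathcal C)-1|\le e^{-\eta L/4}+2\int(\varphi-\varphi_1)=O(e^{-c\eta^2L}).$$
This is negligible, so it suffices to analyze the reference experiment.

*Decoding.* Except with negligible probability, no transmitter is silent. Then $\boldsymbol Y=\sum_k\boldsymbol U_k+\tilde{\boldsymbol n}$, where $\tilde{\boldsymbol n}\sim\mathcal N(\boldsymbol 0,\tilde\sigma^2\boldsymbol I)$. The receiver's coset contains
$$\boldsymbol z_0=\varsigma(\boldsymbol v-\boldsymbol v^{\circ})+\boldsymbol Z,\qquad \boldsymbol Z=(\mu-1)\sum_k\boldsymbol U_k+\mu\tilde{\boldsymbol n}\sim\mathcal N(\boldsymbol 0,\tilde D\boldsymbol I),$$
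and $\boldsymbol z_0$ is independent of $\Lambda$.

By (2), $\mathbb E\|\boldsymbol z_0\|^2\le(1-4\eta)L$. By (11), $\boldsymbol z_0$ lies in the centered ball of squared radius $(1-3\eta)L$, except with negligible probability. This ball has volume at most $(2\pi e(1-3\eta))^{L/2}$. By (12), it contains another point of $\boldsymbol z_0+\Lambda$ with probability at most $e^{-\eta L/2}$.

Outside these events, the output is $\boldsymbol v+\boldsymbol Z/\varsigma$, and $\boldsymbol Z/\varsigma\sim\mathcal N(\boldsymbol 0,\nu\boldsymbol I)$. A union bound over the receivers completes the proof. ∎

## Appendix B: Proof of Theorem 1

### 1) Schedule and resources

Since $T\epsilon\to0$, (3) gives
$$A_T\le(1+o(1))a_T,\qquad B_T=(1+o(1))(1+\gamma\sqrt{A_T})^2b_T.\tag{13}$$
Thus $e^{-O(T)}\le\omega=O(1)$, and every negligible quantity is $o(\omega/L)$. The definitions of $J$ and $S$ give
$$J=O\Big(1+\frac{T}{\ln L}\Big),\qquad \theta^{J+2}<\epsilon^2\omega,\qquad \frac LS\le(H\ln L)^2=o(\epsilon^{-2}).\tag{14}$$
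In particular, $1/S=o(\epsilon^{14})$.

Consecutive variances in (3) have a bounded ratio. A stage $1\le j<J$ therefore ends with uplink variance $\Theta(\theta^{j+1})$ and downlink variance $\Theta(\theta^j)$. If $J\ge2$, then $\omega\le\epsilon\theta^J$, so these thresholds are reached before block $T$. Every stage $j\ge1$ thus contains at least one block on each link, and it ends with both variances $O(\theta^{j-1})$.

There are $(J+1)N_0=O(H)$ gradient steps. Each sends $O(S)$ numbers of $O(H)$ bits. The digital exchanges occupy $O(SH^2)=O(L/\ln^2L)$ slots in total, so the slot and energy budgets hold.

At a fixed rate below capacity, there are codes whose maximal error probability decays exponentially in the length [20]. Each digital message therefore fails with probability $O(e^{-cS})$, which is negligible.

### 2) An ideal system

We first analyze an ideal system with three properties:

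- First blocks are never suppressed.
- Each lattice block returns its input sum plus fresh Gaussian noise with the law given in Lemma 1.
- Rounded digital messages arrive correctly and without clipping.

Then (4) holds exactly. The uplink noises, the downlink noises and the index lists are mutually independent.

Let $\boldsymbol e_{\rm UL}$ and $\boldsymbol e_{{\rm DL},k}$ be the refinement errors during the gradient steps of stage $j\ge1$. Put
$$n_{k,i}=\hat G_{k,i}-q_i=\kappa_ie_{{\rm UL},i}+e_{{\rm DL},k,i}.$$
By (7), the gradient used in a step equals
$$\nabla F(\boldsymbol w)+\boldsymbol z+\boldsymbol\zeta+\boldsymbol\delta,\qquad \boldsymbol z_k=\frac1L\sum_in_{k,i}\nabla_ks_i(\boldsymbol w^{[0]}).$$
Here $\boldsymbol\delta$ is the rounding error. The sampling error is $\boldsymbol\zeta=S^{-1}\sum_{i\in\mathcal S}\boldsymbol\psi_i-L^{-1}\sum_i\boldsymbol\psi_i$, where $\boldsymbol\psi_i$ stacks the $\boldsymbol\psi_{k,i}$. In stage 0, $\boldsymbol z=\boldsymbol 0$.

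The model $\boldsymbol w^{[0]}$ is independent of the refinement noises. Given $\boldsymbol w^{[0]}$, the vector $\boldsymbol z$ is therefore centered Gaussian, and
$$\mathbb E\big[\|\boldsymbol z\|^2\mid\boldsymbol w^{[0]}\big]\le\frac\chi L(\gamma^2A+B),\tag{15}$$
where $A$ and $B$ are the current variances.

As in [1], smoothness and the inequality $\|\nabla F\|^2\ge2\alpha\Delta$ show that the next iterate $\boldsymbol w^+$ satisfies
$$\Delta(\boldsymbol w^+)\le\rho\Delta(\boldsymbol w)+\frac1{2\beta}\|\boldsymbol z+\boldsymbol\zeta+\boldsymbol\delta\|^2.\tag{16}$$

Suppose that, in stage $j\ge1$,
$$\Delta(\boldsymbol w)\le\theta^{j+2},\qquad\Delta(\boldsymbol w^{[j-1]})\le\theta^{j+2},\qquad\Delta(\boldsymbol w^{[0]})\le\theta^3.\tag{17}$$
Rewrite the sampled term as
$$\boldsymbol\psi_{k,i}=\big(G_i(s_i(\boldsymbol w))-q_i\big)\nabla_ks_i(\boldsymbol w)+n_{k,i}\big(\nabla_ks_i(\boldsymbol w^{[0]})-\nabla_ks_i(\boldsymbol w)\big).$$
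Let $R_i=q_i-G_i(s_i(\boldsymbol w^{[j-1]}))$. Assumption 2 and $\|\boldsymbol w-\boldsymbol w^*\|^2\le2\Delta(\boldsymbol w)/\alpha$ give
$$\|\boldsymbol\psi_i\|\le\sqrt\chi\,|R_i|+O(\theta^{1+j/2})+O(\theta^{3/2})\max_k|n_{k,i}|.\tag{18}$$
Since $|\kappa_i-G_i'(s_i(\boldsymbol w^{[j-1]}))|=O(\theta^{3/2})$, Taylor's theorem gives
$$|R_i|\le\min\Big\{2\gamma|e_{{\rm UL},i}|,\ \frac{\gamma'}2e_{{\rm UL},i}^2+O(\theta^{3/2})|e_{{\rm UL},i}|\Big\}.\tag{19}$$

### 3) A good event

Let $\mathcal G$ be the event that the following hold for every link, receiver, block and step.

- (i) $\|\boldsymbol e^{(t)}\|\le(1+\epsilon^2)\sqrt{Lp_t}$ and $\|\boldsymbol e^{(t)}\|_\infty\le\sqrt{p_t/\epsilon}$.
- (ii) If $\|\boldsymbol v^{(1)}\|^2\le\Gamma L$, then (6) holds.
- (iii) $\|\boldsymbol z\|^2$ is at most $4/\epsilon$ times the right side of (15).
- (iv) With $M_\infty=\max_i\|\boldsymbol\psi_i\|$ and $M_2^2=L^{-1}\sum_i\|\boldsymbol\psi_i\|^2$,
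$$\|\boldsymbol\zeta\|\le\frac{2M_\infty}{\epsilon S}+M_2\sqrt{\frac2{\epsilon S}}.$$

By (11) and the scalar Gaussian tail bound, (i) and (iii) fail with negligible probability. For (ii), the first target of each link is independent of that link's noises. Given this target, the vector in (6) is Gaussian, with mean square at most $L\bar p_{t-1}$ and covariance at most $\bar p_{t-1}\boldsymbol I$. So (11) applies again.

For (iv), we use the Hilbert-space Bernstein inequality [21, Lemma 2]. Consider $S$ i.i.d. vectors with norm at most $M_\infty$ and mean square $M_2^2$. With probability at least $1-2e^{-x}$, their average is within $2M_\infty x/S+M_2\sqrt{2x/S}$ of its mean. We apply this conditionally on the past, with $x=1/\epsilon$.

There are polynomially many events in total, so $\mathbb P(\mathcal G^c)$ is negligible.

### 4) Progress on the good event

We claim that, on $\mathcal G$, condition (17) holds throughout each stage $j\ge1$, and
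$$\Delta(\boldsymbol w^{[j]})\le\theta^{j+3},\qquad0\le j\le J.\tag{20}$$

Rounding perturbs $G_i(s_i(\boldsymbol w))$ and $q_i$ by $O((1+|e_{{\rm UL},i}|)\sqrt\omega/L)$. By (i) and $\omega=O(\theta^{J-1})$,
$$\|\boldsymbol\delta\|^2=O\big(\omega/(\epsilon L^2)\big)=o(\theta^{J+3}).\tag{21}$$

In stage 0, suppose that $\Delta(\boldsymbol w)\le\beta W^2/2$. Assumptions 2 and 3 give $M_2=O(1)$ and $M_\infty=O(\sqrt L)$. By (iv), $\|\boldsymbol\zeta\|^2=o(\epsilon^{10})=o(\theta^3)$.

In stage $j\ge1$, suppose that (17) holds. Then (i), (18) and (19) give $M_2^2\le M_\infty^2=O(\theta^{j-1}/\epsilon)$. By (iii) and (iv),
$$\|\boldsymbol\zeta\|^2=O\Big(\frac{\theta^{j-1}}{\epsilon^2S}\Big)=o(\theta^{j+3}),\qquad\|\boldsymbol z\|^2=O\Big(\frac{\theta^{j-1}}{\epsilon L}\Big)=o(\theta^{j+3}).$$

In both cases, for large $L$, (16) yields
$$\Delta(\boldsymbol w^+)\le\rho\Delta(\boldsymbol w)+(1-\rho)\theta^{j+3}/2.$$
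The assumed bound on $\Delta(\boldsymbol w)$ is thus preserved within the stage. Since $\rho^{N_0}\le L^{-2}$, the stage ends with (20), which supplies (17) at the start of the next stage. The claim follows by induction.

### 5) Transfer to the actual system

We verify that, on $\mathcal G$, every transmission of the ideal system is admissible.

*First blocks.* Assumption 3 and (20) give $\|\boldsymbol s_k(\boldsymbol w^{[0]})\|\le(1+O(\theta^{3/2}))\sqrt L$. In stage 1,
$$\|\boldsymbol G(\hat{\boldsymbol s})\|\le\big(1+O(\theta^{3/2})+(1+\epsilon^2)\gamma\sqrt A\big)\sqrt L,$$
where $A=A_T$ if $J=1$, and $A\le\theta^2$ otherwise. On both links, we therefore have $\|\boldsymbol v_k^{(1)}\|^2\le\Gamma_0L$ and $\|\boldsymbol v^{(1)}\|^2\le\Gamma L$.

*Lattice blocks.* The targets change only at the start of a stage $j\ge2$. By (20), the uplink target changes by $O(\sqrt{L\theta^{j+1}})$, while the preceding uplink variance is $\Theta(\theta^j)$. By (i) and Assumption 2, the downlink target then changes by $O(\sqrt{L\theta^j})$, while the preceding downlink variance is $\Theta(\theta^{j-1})$. Since $\sqrt\theta=\epsilon^{3/2}$, condition (5) holds on both links. Together with (ii), Lemma 2 gives (2).

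*Digital messages.* Every transmitted number is $O(\sqrt L)$, so none requires clipping.

Now couple the two systems one transmission at a time. If their histories agree and the next transmission is admissible, their outputs can be made equal except with negligible probability. This follows from Lemma 1 and part 1. Hence the probability that $\mathcal G$ fails or the systems disagree is negligible.

The last step of Algorithm 1 has no effect on $\mathcal G$, and it always ensures $\Delta(\hat{\boldsymbol w})=O(1)$. Therefore
$$\mathbb E\,\Delta(\hat{\boldsymbol w})\le\mathbb E\big[\Delta(\boldsymbol w^{[J]})1_{\mathcal G}\big]+o(\omega/L),\tag{22}$$
where the right side refers to the ideal system.

### 6) The leading constant

Fix a step of stage $J$, and let $\mathcal H$ be the event (17) for that step. It contains $\mathcal G$ and is determined before the indices are drawn.

Use (18), the second bound in (19), $\mathbb E\,e_{{\rm UL},i}^4=3A_T^2$, and (14). They give
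$$\mathbb E\big[\|\boldsymbol\psi_i\|^21_{\mathcal H}\big]\le\Big(\frac{\sqrt{3\chi}}2\gamma'A_T+O(\epsilon\sqrt\omega)\Big)^2\le\chi(\gamma'A_T)^2+O(\epsilon^2\omega).$$
Given the past, $\boldsymbol z$ is fixed, while $\boldsymbol\zeta$ has mean zero and mean square at most $M_2^2/S$. By (14) and (15),
$$\mathbb E\big[\|\boldsymbol z+\boldsymbol\zeta\|^21_{\mathcal H}\big]\le\frac\chi L\Psi+o(\omega/L),\qquad\Psi=\gamma^2A_T+B_T+(\gamma'A_TH\ln L)^2.$$
Note that $\omega=O(\Psi)$. By (21) and the triangle inequality,
$$\mathbb E\big[\|\boldsymbol z+\boldsymbol\zeta+\boldsymbol\delta\|^21_{\mathcal G}\big]\le(1+o(1))\frac\chi L\Psi.$$
Iterating (16) over stage $J$ and using $\sum_{l\ge0}\rho^l=\beta/\alpha$, we obtain
$$\mathbb E\big[\Delta(\boldsymbol w^{[J]})1_{\mathcal G}\big]\le L^{-2}\theta^{J+2}+(1+o(1))\frac{\chi}{2\alpha L}\Psi.$$
The first term is $o(\omega/L)$ by (14). Combining this with (13) and (22) proves (8). ∎

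## Appendix C: Proof of Theorem 2

Let $d=\lceil\sqrt L\rceil$. Draw independently $\boldsymbol y\sim\mathcal N(\boldsymbol 0,\boldsymbol I_L)$, $\boldsymbol\vartheta\sim\mathcal N(\boldsymbol 0,(\ln L)\boldsymbol I_d)$, and an $L\times d$ standard Gaussian matrix $\boldsymbol\Xi$. Put
$$\bar{\boldsymbol y}=\boldsymbol y/\|\boldsymbol y\|,\qquad\boldsymbol X=\bar{\boldsymbol y}\boldsymbol\vartheta^{\mathsf T}+\boldsymbol\Xi,\qquad\boldsymbol Z=\boldsymbol X^{\mathsf T}\boldsymbol y.$$

### 1) An estimation bound

A *transcript* $\Pi$ consists of public randomness, independent of the variables above, followed by finitely many observations $Y_l=\phi_l+n_l$. Each $n_l$ is fresh centered Gaussian noise. Each $\phi_l$ is a function of the preceding transcript and of either $\boldsymbol y$ or $\boldsymbol X$, with the choice fixed in advance.

Let $I_y$ and $I_X$ be upper bounds on $\sum_l\frac12\ln(1+\mathbb E\phi_l^2/\mathbb En_l^2)$ over the observations of the respective kind.

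**Lemma 3.** *If $I_y\ge cL$ and $I_X=o(Ld)$, then every estimator $\hat{\boldsymbol Z}(\boldsymbol X,\Pi)$ satisfies*
$$\mathbb E\|\hat{\boldsymbol Z}-\boldsymbol Z\|^2\ge(1-o(1))\frac{Ld}{e^{2I_y/L}-1}.$$

*Proof.* We first bound the error of estimators that also know $\boldsymbol\vartheta$.

Let the columns of $\boldsymbol O$ be an orthonormal basis of $\boldsymbol\vartheta^\perp$, chosen as a function of $\boldsymbol\vartheta$. Let $\Omega_0$ consist of the public randomness, $\boldsymbol\vartheta$, and $\boldsymbol X\boldsymbol\vartheta/\|\boldsymbol\vartheta\|$. The matrix $\boldsymbol X_\perp=\boldsymbol X\boldsymbol O=\boldsymbol\Xi\boldsymbol O$ is standard Gaussian and independent of $(\boldsymbol y,\Omega_0)$. Together with $\Omega_0$, it determines $\boldsymbol X$.

The last component of $\Omega_0$ is $\|\boldsymbol\vartheta\|\bar{\boldsymbol y}$ plus standard Gaussian noise. Hence $I(\boldsymbol y;\Omega_0)\le\frac12\mathbb E\|\boldsymbol\vartheta\|^2=\frac12d\ln L$.

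Let $\Omega_l=(\Omega_0,Y_1,\dots,Y_l)$, and let $\Omega$ be the last of these. The likelihood of the observations is a factor involving $\boldsymbol y$ times a factor involving $\boldsymbol X_\perp$. So $\boldsymbol y$ and $\boldsymbol X_\perp$ remain independent given each $\Omega_l$. An observation of one kind then carries no conditional information about the other variable. The chain rule and the Gaussian entropy bound give
$$I(\boldsymbol y;\Omega)\le I_y+\tfrac12d\ln L,\qquad\sum_{j=1}^{d-1}I(\boldsymbol x_j;\Omega)\le I(\boldsymbol X_\perp;\Omega)\le I_X,$$
where the $\boldsymbol x_j$ are the independent columns of $\boldsymbol X_\perp$.

Let $\boldsymbol\Sigma$ and $\boldsymbol\Sigma_j$ be the covariances of $\boldsymbol y$ and $\boldsymbol x_j$ given $\Omega$. The Gaussian entropy bound also gives
$$\mathbb E\ln\det\boldsymbol\Sigma\ge-2I(\boldsymbol y;\Omega),\qquad\mathbb E\ln\det\boldsymbol\Sigma_j\ge-2I(\boldsymbol x_j;\Omega).$$
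Consider any estimator $\tilde{\boldsymbol Z}(\boldsymbol X,\Omega)$, and project its error by $\boldsymbol O^{\mathsf T}$. Conditional independence gives
$$\mathbb E\|\tilde{\boldsymbol Z}-\boldsymbol Z\|^2\ge\sum_j\mathbb E\,\boldsymbol x_j^{\mathsf T}\boldsymbol\Sigma\boldsymbol x_j\ge\sum_j\mathbb E\operatorname{Tr}(\boldsymbol\Sigma\boldsymbol\Sigma_j)\ge L\sum_j\mathbb E(\det\boldsymbol\Sigma\det\boldsymbol\Sigma_j)^{1/L}.$$
The last step is the arithmetic–geometric mean inequality. Jensen's inequality, over both $\Omega$ and $j$, now yields
$$\mathbb E\|\tilde{\boldsymbol Z}-\boldsymbol Z\|^2\ge L(d-1)\exp\Big(-\frac{2I_y+d\ln L}{L}-\frac{2I_X}{L(d-1)}\Big)=(1-o(1))Ld\,e^{-2I_y/L}.\tag{23}$$

We next use $\boldsymbol\vartheta$ to improve the given estimator. Write $\mathbb E\|\hat{\boldsymbol Z}-\boldsymbol Z\|^2=Ld\,r$. We may assume $r<\infty$, and (23) shows that $r>0$. Put $\kappa=1+1/\ln L$ and
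$$\boldsymbol Z_0=\boldsymbol X^{\mathsf T}\bar{\boldsymbol y}=\boldsymbol\vartheta+\boldsymbol\Xi^{\mathsf T}\bar{\boldsymbol y},\qquad\boldsymbol N=\kappa\boldsymbol\vartheta-\boldsymbol Z_0.$$
Given $\boldsymbol y$, the vector $\boldsymbol N$ is $\mathcal N(\boldsymbol 0,\kappa\boldsymbol I)$. It is jointly Gaussian with $\boldsymbol X$ and uncorrelated with it. Thus $\boldsymbol N$ is independent of $(\boldsymbol X,\boldsymbol y,\Pi)$.

Take $x=r/(r+\kappa)$ and $\tilde{\boldsymbol Z}=(1-x)\hat{\boldsymbol Z}+x\sqrt L\,\kappa\boldsymbol\vartheta$. Then
$$\tilde{\boldsymbol Z}-\boldsymbol Z=\big[(1-x)(\hat{\boldsymbol Z}-\boldsymbol Z)+x\sqrt L\,\boldsymbol N\big]+x(\sqrt L-\|\boldsymbol y\|)\boldsymbol Z_0.$$
The bracket has mean square $Ld\,r\kappa/(r+\kappa)$, which is at least $x^2Ld$. The vector $\boldsymbol Z_0$ is independent of $\boldsymbol y$, and $\mathbb E(\sqrt L-\|\boldsymbol y\|)^2\le2$. So the last term has mean square at most $2x^2d(1+\ln L)$, which is of smaller order.

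By (23), $r\kappa/(r+\kappa)\ge(1-o(1))e^{-2I_y/L}$. Since $I_y\ge cL$, it follows that
$$1/r\le(1+o(1))e^{2I_y/L}-1/\kappa=(1+o(1))\big(e^{2I_y/L}-1\big).\qquad∎$$

### 2) Two families of learning problems

Let $\mu^2=\chi/((1+\epsilon)d)$. One device $k$ has the linear predictions $\boldsymbol s_k=\mu\boldsymbol X\boldsymbol w_k$. The total regularizer is $\alpha\|\boldsymbol w\|^2/2$, and $\boldsymbol w^{\rm init}=\boldsymbol 0$. We place $\boldsymbol y$ in one of two locations.

- *Downlink family.* Device $k$ has the largest downlink noise. The losses are $\ell_i(s)=\frac\gamma2(s-\tau y_i/\gamma)^2$, with $\tau=1-\epsilon$.
- *Uplink family.* The losses are $\ell_i(s)=\frac\gamma2s^2$. A second device $k'$ has a frozen sub-model with predictions $\boldsymbol s_{k'}=-\tau\boldsymbol y/\gamma$, where $\tau=(1-\epsilon)\min\{\gamma,1\}$.

All remaining predictions are zero. In both families,
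$$\nabla_kF=\boldsymbol P\boldsymbol w_k-\tau\mu\boldsymbol Z/L,\qquad\boldsymbol P=\alpha\boldsymbol I+\gamma\mu^2\boldsymbol X^{\mathsf T}\boldsymbol X/L.$$

Let $\mathcal A$ be the event that every row of $\boldsymbol X$ has squared norm at most $(1+\epsilon)d$, and
$$\|\boldsymbol y\|^2\le(1+\epsilon)L,\qquad\|\boldsymbol X\|\le2\sqrt L,\qquad\|\boldsymbol X^{\mathsf T}\bar{\boldsymbol y}\|^2\le2d\ln L.$$
Given $\boldsymbol y$, row $i$ is $\mathcal N(\boldsymbol 0,(1+\bar y_i^2\ln L)\boldsymbol I)$. Also $\max_i\bar y_i^2\le L^{-1/2}$, except with negligible probability. For the operator norm, use $\|\boldsymbol X\|\le\|\boldsymbol\vartheta\|+\|\boldsymbol\Xi\|$ and $\mathbb P(\|\boldsymbol\Xi\|>\sqrt L+\sqrt d+x)\le e^{-x^2/2}$ [22]. These facts and chi-square tail bounds show that $\mathbb P(\mathcal A^c)$ is negligible.

On $\mathcal A$, we have
$$\|\boldsymbol P\|\le\alpha+4\gamma\chi/d,\qquad\|\boldsymbol w^*\|=O\big(\sqrt{\ln L/L}\big),\qquad\|\mu\boldsymbol X\boldsymbol w_k^*\|=o(1).$$
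Moreover, $\boldsymbol G(\boldsymbol s(\boldsymbol w^*))=\gamma\mu\boldsymbol X\boldsymbol w_k^*-\tau\boldsymbol y$. For large $L$, Assumptions 1–3 therefore hold on $\mathcal A$ in both families.

Given a protocol, let $\hat{\boldsymbol Z}$ be the projection of $L\boldsymbol P\hat{\boldsymbol w}_k/(\tau\mu)$ onto the centered ball of radius $L^2$. On $\mathcal A$, this ball contains $\boldsymbol Z$. Since $F$ is quadratic,
$$\Delta(\hat{\boldsymbol w})\ge\frac{\|\nabla_kF(\hat{\boldsymbol w})\|^2}{2\|\boldsymbol P\|}\ge(1-o(1))\frac{\tau^2\chi}{2\alpha L}\cdot\frac{\|\hat{\boldsymbol Z}-\boldsymbol Z\|^2}{Ld}\quad\text{on }\mathcal A.$$
By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes a negligible amount to $\mathbb E\|\hat{\boldsymbol Z}-\boldsymbol Z\|^2$. Consequently, if Lemma 3 applies with $I_y=O(TL)$, the worst expected gap is at least
$$(1-o(1))\frac{\tau^2\chi}{2\alpha L}\cdot\frac1{e^{2I_y/L}-1}.\tag{24}$$

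### 3) The transcripts

It remains to express the protocol as a transcript in each family.

*Downlink family.* In every downlink slot, write the noises of the other devices as multiples of $n_{{\rm DL},k}$ plus residuals independent of it. Make these residuals and the common randomness public. Record $U_k+n_{\rm UL}$ in uplink slots and $U+n_{{\rm DL},k}$ in downlink slots.

The symbols and output of device $k$ are functions of $\boldsymbol X$ and the transcript. By induction over the slots, all symbols and observations of the other parties are functions of $\boldsymbol y$ and the transcript. The energy constraint and concavity of the logarithm allow
$$I_y=\tfrac12L_T\ln(1+\sigma_{\rm DL}^{-2}),\qquad I_X=O(TL)=o(Ld).$$
Then $e^{2I_y/L}=(1+o(1))(1+\sigma_{\rm DL}^{-2})^T$, and (24) gives the first term of (9).

*Uplink family.* Make all downlink noises and the common randomness public. Split each uplink noise into independent Gaussian parts $n'$ and $n''$, with variances $(1-1/L)\sigma_{\rm UL}^2$ and $\sigma_{\rm UL}^2/L$. Record $U_{k'}+n'$ and $U_k+n''$ separately.

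The server and the remaining devices hold no random data, so the transcript determines their symbols and every downlink observation. The symbols of device $k'$ thus depend only on $\boldsymbol y$ and the transcript. The symbols and output of device $k$ depend only on $\boldsymbol X$ and the transcript. We may take
$$I_y=\tfrac12L_T\ln\Big(1+\frac{\sigma_{\rm UL}^{-2}}{1-1/L}\Big),\qquad I_X=O(TL\ln L)=o(Ld).$$
Then $e^{2I_y/L}=(1+o(1))(1+\sigma_{\rm UL}^{-2})^T$, and (24) gives the second term of (9). ∎
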